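# Goodness-of-fit tests for Hawkes models with K bins: the number of trials needed is of order 1, log K or √K

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of a Hawkes model to spike trains is usually checked by estimating the model and plugging in the estimate. For unrestricted histograms with $K$ bins, estimation requires many more than $K$ trials. We determine how many trials the check itself requires. We consider $n$ independent trials started from an empty past and a fixed number of neurons. Baselines and interaction functions are arbitrary histograms with values in known bounded intervals. The link function is continuous, increasing where it is positive, and satisfies a growth condition. We prove that level-$\alpha$ tests consistent against every fixed law outside the nonparametric model exist if and only if $n/r(K)\to\infty$. Here $r(K)=1$ for an affine link, $r(K)=\log K$ for a link $a+a'e^{cx}$, and $r(K)=\sqrt K$ for every other link, including the positive part with inhibition. A single test, whose level holds in finite samples, attains the three thresholds. Neither smoothness nor sparsity is assumed.

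## 1 Introduction

Simultaneously recorded spike trains are commonly described by Hawkes processes [1, 2]. The firing rate of a neuron is obtained by adding a baseline and the effects of earlier spikes, and then applying a *link function*. The identity gives the linear model, and the positive part allows inhibition. The exponential gives the generalized linear model, which is widely used in neuroscience [3, 4]. Conclusions on connectivity rest on this additive structure, so it needs to be tested.

The standard method rescales time with an estimated intensity [5, 6]. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [7] showed that this plug-in distorts the level, and they restored it by subsampling. Their test of the nonparametric Hawkes hypothesis requires an estimate with a controlled rate of convergence. They use histograms with $K$ bins and the Lasso method of [8]. For parametric families, later tests correct the plug-in by the bootstrap [9] or by transformations of the residuals [10, 11]. In high-dimensional generalized linear regression, fit has been tested under sparsity [12]. For the Cox hypothesis, Petrillo [13] obtains finite-sample level and pointwise consistency. In the other direction, Shah and Peters [14] proved that conditional independence cannot be tested without regularity.

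Experiments often provide only a few dozen trials per condition, while fine interactions call for many bins. We therefore ask whether the model must be estimable in order to be testable. Under the assumptions of Section 2.1, estimation needs $n/K\to\infty$. The exact requirement for testing is much weaker, and its order depends on the link alone.

| Link | Example | A consistent test exists if and only if |
|---|---|---|
| affine | linear Hawkes process | $n\to\infty$, whatever $K$ |
| $a+a'e^{cx}$ | generalized linear model | $n/\log K\to\infty$ |
| any other | positive part with inhibition, softplus, sigmoid | $n/\sqrt K\to\infty$ |

Our model includes time-varying baselines. It thus combines non-stationarity and dependence, a need expressed in the conclusion of [7]. The results also hold for constant baselines.

Several ingredients are classical. Coincidence counts, and the rate $\sqrt K$, come from the estimation of quadratic functionals and from uniformity testing [15, 16]. Lower bounds by mixtures are standard [17]. For the exponential link we adapt the counting lemma for graph limits [18]. The hidden phases of Section 3.1 are in the spirit of the limits of functions on groups in [19]. The special role of affine and exponential functions goes back to Nagumo's theorem on means [20]. We also use Minty's monotonicity argument [21] and Harris's inequality [22]. To our knowledge, the classification and the test are new.

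Section 2 states the main theorem and describes the test. Section 3 gives the alternatives that cannot be detected with fewer trials. The proofs are in three Additional Files.

We use the following notions. There are $M$ neurons, observed on $(0,T)$. A *trial* is a finite or infinite sequence of spikes $(t_i,m_i)$, with $0<t_1<t_2<\dots<T$ and labels $m_i\in\{1,\dots,M\}$. Infinite sequences are allowed so that no stability condition is needed. Let $\Delta_k$ be the set of possible values of the first $k$ spikes, with Lebesgue measure on the times. The law of a trial is determined by the sub-probability laws of its first $k$ spikes, $k\ge1$. For a law $Q$, their densities are denoted by $q_k$ when they exist. The total variation distance is $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$.

## 2 Goodness-of-fit without estimation: three regimes

### 2.1 The model and the main result

Fix a memory $A\in(0,T)$, a compact interval $V$, and a nondegenerate compact interval $U$ containing $0$. A parameter $f$ consists of measurable baselines $\nu^{(m)}:(0,T)\to V$ and measurable interaction functions $h_\ell^{(m)}:(0,A]\to U$, extended by zero. Under $P_f$, neuron $m$ has conditional intensity

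$$\lambda^{(m)}(t)=\Phi\Big(\nu^{(m)}(t)+\sum_{i:\,t_i<t}h_{m_i}^{(m)}(t-t_i)\Big).\tag{1}$$

Let $\mathcal F_\infty$ be the set of these parameters and $\mathcal H=\{P_f:f\in\mathcal F_\infty\}$. For $K\ge2$, put $\delta=A/K$. The *bins* are the intervals $((b-1)\delta,b\delta]$, $b\geq 1$. Let $\mathcal F_K$ be the set of parameters whose functions are constant on each bin. From $n$ i.i.d. trials we test

$$H_0:\ \text{the law of a trial is }P_f\text{ for some }f\in\mathcal F_K .$$

The argument of $\Phi$ in (1) lies in the interval $\mathcal I=\{v+xu: v\in V,\ u\in U,\ x\ge0\}$. We distinguish three types of link:

- *affine*, if $\Phi(x)=a+a'x$ on $\mathcal I$; then $r(K)=1$;
- *exponential*, if $\Phi(x)=a+a'e^{cx}$ on $\mathcal I$ with $a'c\neq0$; then $r(K)=\log K$;
- *generic* otherwise; then $r(K)=\sqrt K$.

We make two assumptions.

**(H1)** The function $\Phi:\mathbb R\to\mathbb R_+$ is continuous and nondecreasing. It is strictly increasing on $\{\Phi>0\}$ and positive on $V$.

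**(H2)** Either $\Phi$ is Lipschitz on $\mathcal I$, or $\Phi$ is exponential and $U$ contains a negative number.

Assumption (H2) is used only for the lower bounds. It holds for the positive part, the softplus and the sigmoid. It holds for $\Phi=\exp$ as soon as inhibition is allowed, with or without excitation.

**Theorem 1.** *Assume (H1) and (H2). Let $\alpha\in(0,1)$ and let $K_n\ge 2$ be integers. The following are equivalent.*

1. *There are tests based on $n$ trials, of level $\alpha$ over $\mathcal F_{K_n}$, whose power tends to $1$ against every law $Q\notin\mathcal H$.*
2. *$n/r(K_n)\to\infty$.*

In (1), trials start from an empty past. If the recording begins before time $-A$, one may keep only the trials with no spike in $[-A,0]$. Under a Hawkes model with memory $A$, these trials obey (1).

### 2.2 An illustration with three spikes

Take one neuron with a constant baseline $\nu$. The first three spikes occur at rates

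$$\Phi(\nu),\qquad \Phi(\nu+h(t_2-t_1)),\qquad \Phi(\nu+h(t_3-t_1)+h(t_3-t_2)).$$

Let $\Phi$ be the positive part and $\nu=1$. On each bin, let $h$ equal $0$ or $-1$ according to a fair coin. Until some bin is visited twice, the apparent rates are $1$, $1/2$ and $1/4$. A fixed interaction function giving the first two rates must equal $-1/2$, and the third rate is then $0$. So data drawn under $H_0$ look like a clear violation of the model. Repeated visits start when $n$ is of order $\sqrt K$.

For $\Phi=\exp$, independent coins do no harm, because the mean of a product is the product of the means. Periodic patterns still do harm. The product of the three rates contains $g(t_2-t_1)g(t_3-t_1)g(t_3-t_2)$, with $g=e^h$, and the three lags are linearly dependent. Finding an unknown frequency among $K$ takes about $\log K$ trials.

For an affine link, each term of the product attaches each spike to at most one earlier spike. The lags in a term are then linearly independent, and all fine structure averages out.

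### 2.3 A test based on counts, Fourier coefficients and coincidences

We first write down the densities. Put $t_0=0$, $m_0=0$ and $h_0^{(m)}=\nu^{(m)}$. For $x\in\Delta_k$, let $x^-$ denote its first $k-1$ spikes. We use the *lags* $s_i=t_k-t_i$, $0\le i<k$, as coordinates on $\Delta_k$; this preserves Lebesgue measure. Define

$$\lambda_{f,k}(x)=\Phi\Big(\sum_{i=0}^{k-1}h_{m_i}^{(m_k)}(s_i)\Big),\qquad \mathcal Jv(x)=\sum_{m=1}^M\int_{t_{k-1}}^{t_k}v(x^-,(t,m))\,dt .$$

The density of the first $k$ spikes under $P_f$ is given by

$$p_{f,0}=1,\qquad p_{f,k}(x)=p_{f,k-1}(x^-)\,\lambda_{f,k}(x)\,e^{-\mathcal J\lambda_{f,k}(x)}.\tag{2}$$

With $B_k=\Phi(\max V+k\max U)$, we have $\lambda_{f,k}\le B_k$ and $p_{f,k}\le B_k^k$.

A *box* is a subset of some $\Delta_k$ obtained by fixing the labels and taking a product of open intervals, with rational endpoints, for the lags. We identify it with the event that the first $k$ spikes exist and lie in it. Enumerate the pairs $(R_j,i_j)$, $j\geq1$, where $R_j\subset\Delta_{k_j}$ is a box and $0\le i_j<k_j$. Let $Y_j$ be the lag $s_{i_j}$, defined only on $R_j$. Under every $P_f$, its sub-probability density is at most
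$$\beta_j=\max(1,B_{k_j}^{k_j}T^{k_j-1}).$$

For a variable $Y$, let $[Y]=\delta\lceil Y/\delta\rceil$ be its binned value. We set $e^{i\omega[Y]}=0$ when $Y$ is undefined. The coincidence rate of $Y_j$ is

$$\chi_j(P)=\delta^{-1}\sum_b P([Y_j]=b\delta)^2 .$$

Finally, let $\mathcal Y$ consist of the following $M+M^2$ variables: $t_1$ on $\{m_1=m\}$, and $t_2-t_1$ on $\{m_1=\ell,m_2=m\}$. Put $L=A\lceil2T/A\rceil$ and $\mathcal W=\{2\pi b/L:0\le b<L/\delta\}$.

**Test 1**

1. Compute the empirical law $\hat P$ of the trials. For $j\le n$, let $\hat\chi_j$ be $\delta^{-1}$ times the proportion of pairs of distinct trials in which $Y_j$ is defined and falls in the same bin.

2. For $f\in\mathcal F_K$, set
$$D_1(f)=\sum_{j\le n}2^{-j}|\hat P(R_j)-P_f(R_j)|,$$
$$D_2(f)=\max_{Y\in\mathcal Y,\ \omega\in\mathcal W}\big|(\hat P-P_f)(e^{i\omega[Y]})\big|,$$
$$D_3(f)=\sum_{j\le n}2^{-j}\beta_j^{-1}|\hat\chi_j-\chi_j(P_f)|.$$

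3. Call $f$ *compatible* if
$$D_1(f)\le\frac{3}{2\alpha\sqrt n},\qquad D_2(f)\le2\sqrt{\frac{\log(12|\mathcal Y||\mathcal W|/\alpha)}{n}},\qquad D_3(f)\le\frac6\alpha\Big(\frac1{\sqrt n}+\frac1{n\sqrt\delta}\Big).$$

4. Reject $H_0$ if no $f\in\mathcal F_K$ is compatible.

**Theorem 2.** *Assume (H1). Test 1 has level at most $\alpha$ for all $n\ge2$ and $K\ge2$. If $n/r(K_n)\to\infty$, its power tends to $1$ against every $Q\notin\mathcal H$.*

*This convergence is uniform over any set $\mathcal Q$ of laws that is disjoint from $\mathcal H$, compact in total variation, and such that $\sup_{Q\in\mathcal Q}\|q_k\|_\infty<\infty$ for each $k$.*

*For an affine link, the same conclusions hold for the test that uses $D_1$ alone, with $\mathcal F_\infty$ in place of $\mathcal F_K$.*

The proof is in Additional File 1. It shows that the two phenomena of Section 2.2 are the only obstacles. It applies unchanged if, in both $\mathcal F_K$ and $\mathcal F_\infty$, the baselines are required to be constant or some interaction functions are required to vanish.

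## 3 Why are fewer trials not enough?

For a random parameter $f\in\mathcal F_K$, let $\bar P_n=\mathbb E[P_f^{\otimes n}]$. Any test of level $\alpha$ over $\mathcal F_K$ has power against $Q$ at most

$$\alpha+\|\bar P_n-Q^{\otimes n}\|_{TV}.\tag{3}$$

We construct $Q$ and $f$ for one neuron with a constant baseline $\nu$. If $M>1$, we add independent Poisson processes of rate $\Phi(\nu)$ on both sides. This preserves the distance. It also preserves $Q\notin\mathcal H$, as one sees from the histories containing only spikes of the first neuron.

Take $\nu=\max V$ if $U\subset\mathbb R_-$, and $\nu=\min V$ otherwise. Then $\mathcal I=\nu+\Gamma$, where $\Gamma=\{xu:x\ge0,\ u\in U\}$. Put $\mu=\Phi(\nu)>0$. Below, $C$ denotes constants depending only on $\Phi,U,V,A,T$.

### 3.1 Hidden phases for exponential links

Let $\rho=a'e^{c\nu}$ and $G(\varphi)=1-\eta+\eta\cos\varphi$. Under (H1) and (H2), some $u\in U$ satisfies $cu<0$. Hence $c^{-1}\log G$ takes its values in $U$ for small $\eta>0$.

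Consider spikes $t_j$ carrying phases $\varphi_j$ on the circle, which is equipped with its uniform probability. Let their conditional intensity be

$$\lambda(t,\varphi)=a+\rho\prod_{j:\,0<t-t_j\le A}G(\varphi-\varphi_j).\tag{4}$$

This is a value of $\Phi$, so it is nonnegative. Let $Q_\eta$ be the law of the times alone.

**Proposition 1.** *Assume (H1) and (H2), and let $\Phi$ be exponential. For small $\eta>0$, we have $Q_\eta\notin\mathcal H$, and for every $K$ there is a random $f\in\mathcal F_K$ such that, for all $n$,*
$$\|\bar P_n-Q_\eta^{\otimes n}\|_{TV}\le C\,n\,Z_\eta^{\,n}K^{-1/4}.$$
*Here $Z_\eta\ge1$ does not depend on $n$ or $K$, and $Z_\eta\to1$ as $\eta\to0$.*

### 3.2 Hidden noise for generic links

Let $W_1=(A/2,3A/4]$ and $W_2=(3A/4,A]$. Let $N_i(t)$ be the number of spikes $t_j$ with $t-t_j\in W_i$. For $\theta,y\in U$ and $p\in[0,1]$, let $Q_{\theta,y,p}$ be the law with conditional intensity

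$$\lambda_Q(t)=\sum_{l=0}^{N_1(t)}\binom{N_1(t)}{l}p^l(1-p)^{N_1(t)-l}\,\Phi\big(\nu+l\theta+yN_2(t)\big).\tag{5}$$

**Proposition 2.** *Assume (H1) and (H2), and let $\Phi$ be generic. For every $\theta\in U\setminus\{0\}$ with $\Phi(\nu+\theta)>0$, there are $y$ and $p$ such that $Q=Q_{\theta,y,p}\notin\mathcal H$. For every $K$ there is then a random $f\in\mathcal F_K$ such that, for all $n$,*
$$\|\bar P_n-Q^{\otimes n}\|_{TV}\le C\,\frac{n+|\theta|\,n^2}{K}.$$

Propositions 1 and 2 are proved in Additional Files 2 and 3.

*Proof of Theorem 1.* Theorem 2 gives sufficiency. Suppose that $n\le C_0\,r(K_n)$ along a subsequence. Then the link is not affine, and $K_n\to\infty$ along this subsequence. For an exponential link, choose $\eta$ with $C_0\log Z_\eta\le1/8$. The distance in (3) then tends to $0$. For a generic link, its upper limit is at most $CC_0^2|\theta|$, which is less than $1-\alpha$ for small $\theta$. In both cases the power against some fixed $Q\notin\mathcal H$ does not tend to $1$. $\square$

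These constructions use constant baselines, so Theorem 1 also holds for the model with constant baselines. Letting $K\to\infty$ with $n$ fixed gives the following statement.

**Corollary 1.** *Assume (H1) and (H2). If the link is affine, the full hypothesis $\mathcal H$ has a level-$\alpha$ test that is consistent against every other law. Otherwise there is a law $Q\notin\mathcal H$ against which every test of level $\alpha$ over $\mathcal H$ has power at most $\alpha$, for every $n$.*

### 3.3 Comparison with estimation

Under (H1) and (H2), uniformly consistent estimation over $\mathcal F_K$ requires $n/K\to\infty$ for all three types of link. To see this, choose $\theta\in U\setminus\{0\}$ such that $\Phi$ is Lipschitz on $\nu+\mathbb R_+\theta$. Consider the histograms with values in $\{0,\theta\}$.

Changing one bin changes the intensity by at most $C|\theta|$ during a time $\delta$ per spike. The expected number of spikes is at most $C$. Coupling the two processes by thinning shows that the laws of $n$ trials are within $C|\theta|n/K$ in total variation. If $n\le C_0K$, this is at most $1/2$ for a small fixed $\theta$. Assouad's two-point argument on each bin [23] then bounds the maximal $\mathbb L_1$-risk for $h$ from below by $A|\theta|/4$.

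## 4 Conclusion

For bounded histogram parameters and trials started from an empty past, a Hawkes model can be tested with far fewer trials than its estimation requires. Under (H1) and (H2), there are exactly three regimes. Resolution costs nothing for the linear model, a logarithm for the generalized linear model, and a square root for every other link.

Some questions remain open. The thresholds concern fixed alternatives, or compact families of them, and we have not determined how the number of trials depends on the size of the departure. Test 1 requires a search over $\mathcal F_K$, and we make no claim about its computational cost. Finally, we have not proved the classification for trials observed in the stationary regime.

## 5 Additional Files

### 5.1 Additional File 1: proof of Theorem 2

#### 5.1.1 The level

Let $P_f$ be the true law. Since $\mathbb E D_1(f)\le1/(2\sqrt n)$, Markov's inequality shows that the first condition fails with probability at most $\alpha/3$. Hoeffding's inequality, applied to real and imaginary parts, gives

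$$\mathbb P(D_2(f)>x)\le4|\mathcal Y||\mathcal W|e^{-nx^2/4}.$$

So the second condition also fails with probability at most $\alpha/3$.

The statistic $\hat\chi_j$ is a U-statistic of order two with mean $\chi_j(P_f)$. The conditional mean of its kernel given one trial is at most $\beta_j$, and the second moment of its kernel is at most $\beta_j/\delta$. Therefore

$$\operatorname{Var}\hat\chi_j\le\frac{4\beta_j^2}{n}+\frac{4\beta_j}{\delta n^2}.$$

Hence $\mathbb ED_3(f)\le2(n^{-1/2}+n^{-1}\delta^{-1/2})$, and the third condition fails with probability at most $\alpha/3$. The true parameter is thus compatible with probability at least $1-\alpha$.

#### 5.1.2 Reduction to a deterministic statement

Let $\mathcal Q$ be as in the theorem, and suppose that the power does not tend to $1$ uniformly over $\mathcal Q$. Along a subsequence, there are then $Q_n\in\mathcal Q$ under which the test accepts with probability bounded away from $0$. By compactness, we may assume that $Q_n\to Q\in\mathcal Q$ in total variation.

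The bounds of Section 5.1.1 hold under $Q_n$, with other constants in place of the $\beta_j$. Choose for each $n$ an outcome at which the test accepts and the empirical quantities are close to their values under $Q_n$. For the boxes and coincidences, we require this for all $j$ up to a bound that grows slowly with $n$. A compatible parameter at this outcome gives a deterministic $f_n\in\mathcal F_{K_n}$ such that

$$P_{f_n}(R)\to Q(R)\quad\text{for every box }R;\tag{6}$$
$$\max_{Y\in\mathcal Y,\,\omega\in\mathcal W}|(P_{f_n}-Q_n)(e^{i\omega[Y]})|\to0\quad\text{if }n/\log K_n\to\infty;\tag{7}$$
$$\chi_j(P_{f_n})-\chi_j(Q_n)\to0\ \text{ for every }j\quad\text{if }n/\sqrt{K_n}\to\infty.\tag{8}$$

Write $p_{n,k}=p_{f_n,k}$, and write $\rightharpoonup$ for weak-$*$ convergence in $\mathbb L_\infty$. The $p_{n,k}$ are bounded by $B_k^k$, and boxes determine finite measures on $\Delta_k$. So (6) implies that $q_k$ exists, that $q_k\le B_k^k$, and that $p_{n,k}\rightharpoonup q_k$.

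The derivation of (6) uses no bound on the densities of $Q_n$. Consequently, if the test is inconsistent against a single arbitrary law $Q\notin\mathcal H$, then $\{Q\}$ is an admissible set $\mathcal Q$. It therefore suffices to prove that $Q\in\mathcal H$, which is a contradiction.

We extract further subsequences without changing notation. If $K_n$ is bounded, we may assume that $f_n$ converges pointwise to some $f$, and (2) gives $Q=P_f$. So we assume $K_n\to\infty$.

Let $\Pi_n$ be the orthogonal projection onto functions that are constant on bins. It tends strongly to the identity in $\mathbb L_1$ and $\mathbb L_2$. We also use the fact that tensor products of uniformly bounded weak-$*$ convergent sequences converge weak-$*$. This follows by testing against product functions.

#### 5.1.3 Affine links

Here only (6) is used, and $f_n$ may belong to $\mathcal F_\infty$. We may assume that $f_n\rightharpoonup f\in\mathcal F_\infty$.

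The survival factors in (2) depend on $f_n$ only through integrals over intervals. They therefore converge pointwise and boundedly. The product of the $k$ intensities is a finite sum of terms

$$\prod_{i=1}^ku_{n,i}(t_i-t_{\tau(i)}),\qquad 0\le\tau(i)<i,$$

where each $u_{n,i}$ is an affine function of one component of $f_n$. The map $(t_i)_i\mapsto(t_i-t_{\tau(i)})_i$ is triangular with determinant one. In these variables each term is a tensor product, so it converges weak-$*$. Hence $q_k=p_{f,k}$ for all $k$, and $Q=P_f$.

#### 5.1.4 Exponential links

Put $\rho_n^{(m)}=a'e^{c\nu_n^{(m)}}$ and $g_{n,\ell}^{(m)}=e^{ch_{n,\ell}^{(m)}}$ for $\ell\ge1$. The latter equals $1$ outside $(0,A]$. We may assume that $\rho_n\rightharpoonup\rho$ and $g_n\rightharpoonup g$. The limits take their values in the intervals $a'e^{cV}$ and $e^{cU}$, so they correspond to some $f\in\mathcal F_\infty$.

For $u$ supported in $[0,L]$, let
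$$\|u\|_F=\sup_{\omega\in2\pi\mathbb Z/L}\Big|\int u(s)e^{i\omega s}ds\Big|\le\|u\|_1.$$

**Lemma 1.** *Let $u_n,v_n$ be uniformly bounded and supported in $[0,T]$, with $\|u_n\|_F\to0$.*

*(a) The functions $s\mapsto\int u_n(s\pm t)v_n(t)\,dt$ have $\mathbb L_2[0,T]$-norm at most $\|u_n\|_F\|v_n\|_2$.*

*(b) For every integrable $v$, $\|u_nv\|_F\to0$.*

*(c) For every bounded measurable $\sigma$, the function $s\mapsto\int u_n(s+t)v_n(t)\sigma(t,s)\,dt$ tends to $0$ in $\mathbb L_1[0,T]$.*

*Proof.* Since $L\ge2T$, the integrals in (a) are unchanged when $u_n$ is made $L$-periodic, and Parseval's identity applies. Part (b) is clear when $v$ is a trigonometric polynomial of period $L$, and follows in general by approximation in $\mathbb L_1$. Part (c) follows from (a) when $\sigma(t,s)=\sigma_1(t)\sigma_2(s)$ with bounded factors. Sums of such products are dense in $\mathbb L_1([0,T]^2)$. $\square$

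For $Y\in\mathcal Y$, let $d_n$ and $d$ be its densities under $P_{f_n}$ and $Q$. Every Fourier coefficient of a histogram is a discrete Fourier coefficient of its bin masses, multiplied by a number of modulus at most one. So (7) gives $\|\Pi_nd_n-d\|_F\to0$.

Suppose that $u_n\rightharpoonup u$ are uniformly bounded histograms and that $\psi_0,\psi_1$ are bounded. Then

$$\|d_n-\psi_0-\psi_1u_n\|_1\to0\quad\Longrightarrow\quad\|\psi_1(u_n-u)\|_F\to0.\tag{9}$$

Indeed, $d=\psi_0+\psi_1u$ by weak convergence, and $\Pi_n(\psi_1u_n)=u_n\Pi_n\psi_1$.

*Step 1: the baselines.* The density of $t_1$ on $\{m_1=m\}$ is $(a+\rho_n^{(m)})S_n$. The survival function $S_n$ converges pointwise to a function $S$ that is bounded away from $0$. By (9) with $\psi_1=S$, and by Lemma 1(b), $\|\rho_n^{(m)}-\rho^{(m)}\|_F\to0$.

*Step 2: the interactions.* The density of $t_2-t_1$ on $\{m_1=\ell,m_2=m\}$ is

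$$d_n(s)=\int_0^{T-s}\big(a+\rho_n^{(\ell)}(t)\big)\big(a+\rho_n^{(m)}(t+s)g_{n,\ell}^{(m)}(s)\big)\sigma_n(t,s)\,dt,$$

where

$$-\log\sigma_n(t,s)=aM(t+s)+\sum_{m'}\int_0^t\rho_n^{(m')}(v)\,dv+\sum_{m'}\int_0^s\rho_n^{(m')}(t+v)\,g_{n,\ell}^{(m')}(v)\,dv.$$

For fixed $s$, Lemma 1(a) allows us to replace $\rho_n$ by $\rho$ in the last integral, with an error that vanishes in $\mathbb L_2(dt)$. The resulting expression converges pointwise. So $\sigma_n\to\sigma$ in $\mathbb L_1$, with $\sigma$ bounded away from $0$.

In $d_n$, first replace $\sigma_n$ by $\sigma$. Next replace $\rho_n^{(m)}(t+s)$ by its limit, using Lemma 1(c). Finally replace $\rho_n^{(\ell)}(t)$ by its limit, using weak convergence at each fixed $s$. Each error vanishes in $\mathbb L_1$. Thus (9) applies with $u_n=g_{n,\ell}^{(m)}$ and

$$\psi_1(s)=\int_0^{T-s}\big(a+\rho^{(\ell)}(t)\big)\rho^{(m)}(t+s)\sigma(t,s)\,dt .$$

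The integrand has constant sign and is bounded away from $0$. Since $A<T$, the function $1/\psi_1$ is bounded on $(0,A]$. Lemma 1(b) gives $\|g_{n,\ell}^{(m)}-g_\ell^{(m)}\|_F\to0$.

*Step 3: all orders.* By (2),

$$p_{n,k}=\prod_{i=1}^k\Big[a+\rho_n^{(m_i)}(t_i)\prod_{1\le j<i}g_{n,m_j}^{(m_i)}(t_i-t_j)\Big]\exp\Big(-aMt_k-\sum_m\int_0^{t_k}\rho_n^{(m)}(v)\prod_{1\le j<k}g_{n,m_j}^{(m)}(v-t_j)\,dv\Big).$$

Integrate over a product of time intervals contained in $\Delta_k$. Expand the first product, and expand the exponential of the sum of integrals as a power series. The terms of order $l$ are bounded in total by $C_k^{l+1}/l!$, with $C_k$ independent of $n$. We may therefore pass to the limit term by term.

Each term is an integral over variables $t_1,\dots,t_k,v_1,\dots,v_l$. Its integrand is a product of:

- bounded functions of one variable, with at most one factor $\rho_n$ per variable;
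- indicators $\mathbf 1_{\{v_i<t_k\}}$;
- factors $g_n$ attached to distinct pairs of variables, none of which is a pair $(v_i,t_k)$.

Replace the factors $g_n$ by $g$ one at a time. Fix all variables except the two in the factor being replaced. The rest of the integrand is then a product of a bounded function of the first variable and a bounded function of the second. By Lemma 1(a), the error is $O(\|g_n-g\|_F)$.

After these replacements, the integrand is a fixed bounded function multiplied by a tensor product of functions $\rho_n$. Its integral converges. Hence $q_k=p_{f,k}$ for all $k$, and $Q=P_f$.

#### 5.1.5 Generic links

For an integrable random variable $X$, write $\operatorname{osc}X=\mathbb E|X-\mathbb EX|$.

**Lemma 2.** *Let $X_0,\dots,X_{k-1}$ be independent and bounded, and let $\lambda=\Phi(\sum_iX_i)$. Then*
$$\operatorname{osc}\lambda\le2\sum_i\operatorname{osc}\mathbb E[\lambda\mid X_i].$$

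*Proof.* Replace the $X_i$ by independent copies $X_i'$, one at a time. This gives

$$\operatorname{osc}\lambda\le\sum_i\mathbb E|\Phi(S_i+X_i)-\Phi(S_i+X_i')|,$$

where $S_i$ is independent of $(X_i,X_i')$ and has the law of $\sum_{j\ne i}X_j$. Since $\Phi$ is nondecreasing, the difference does not change sign as $S_i$ varies. The average over $S_i$ can therefore be taken inside the absolute value. The result is at most $2\operatorname{osc}\mathbb E[\lambda\mid X_i]$. $\square$

Let $d_{n,j}$ and $d_j$ be the densities of $Y_j$ under $P_{f_n}$ and $Q$. The density of $Y_j$ under $Q_n$ is uniformly bounded and tends to $d_j$ in $\mathbb L_1$, hence in $\mathbb L_2$. So (8) gives
$$\|\Pi_nd_{n,j}\|_2^2=\chi_j(P_{f_n})\to\|d_j\|_2^2.$$
Moreover, $\Pi_nd_{n,j}\to d_j$ weakly in $\mathbb L_2$. Together, these give

$$\Pi_nd_{n,j}\to d_j\quad\text{in }\mathbb L_2.\tag{10}$$

We may assume that $f_n\rightharpoonup f\in\mathcal F_\infty$. We prove by induction on $k$ that $p_{n,k}\to p_{f,k}$ in $\mathbb L_1$ along a subsequence. The case $k=0$ is trivial. Assume the claim for $k-1$, and write $p=p_{f,k-1}(x^-)$, $\lambda_n=\lambda_{f_n,k}$ and $B=B_k$. Extract limits

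$$\lambda_n\rightharpoonup\lambda_*,\qquad|\lambda_n-\lambda_*|\rightharpoonup\varepsilon,$$

and put $w=p\,e^{-\mathcal J\lambda_*}$. By (2),

$$|p_{n,k}-w\lambda_n|\le B|p_{n,k-1}-p|+Bp\,\mathcal J|\lambda_n-\lambda_*|.\tag{11}$$

By Fubini's theorem, the right-hand side converges weak-$*$ to $Bp\,\mathcal J\varepsilon$.

*Step 1: a local inequality.* Give a box $R\subset\Delta_k$ its uniform probability, and denote means by bars. The lags $s_i$ are independent. The variable $\mathbb E[\lambda_n\mid s_i]$ is a function of $h_{n,m_i}^{(m_k)}(s_i)$, so it equals $\mathbb E[\lambda_n\mid[s_i]]$.

Let $j$ be the index of the pair $(R,i)$. Outside at most two boundary bins, $\mathbb E[p_{n,k}\mid[s_i]]$ is a fixed multiple of $\Pi_nd_{n,j}(s_i)$. By (10), it tends to $\mathbb E[q_k\mid s_i]$ in $\mathbb L_1$. Together with (11), this gives

$$\limsup_n\mathbb E\big|\bar w\,\mathbb E[\lambda_n\mid s_i]-\bar q_k\big|\le\vartheta_R:=\operatorname{osc}q_k+B\operatorname{osc}w+B\,\overline{p\,\mathcal J\varepsilon}.$$

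Hence $\limsup_n\bar w\operatorname{osc}\mathbb E[\lambda_n\mid s_i]\le2\vartheta_R$. Lemma 2 gives $\limsup_n\bar w\operatorname{osc}\lambda_n\le4k\vartheta_R$. Since $\bar\lambda_n\to\bar\lambda_*$, we obtain

$$\bar w\,\bar\varepsilon\le4k\,\vartheta_R+\bar w\operatorname{osc}\lambda_*.$$

Now let $R$ be a cube shrinking to a common Lebesgue point of $q_k$, $w$, $\lambda_*$, $\varepsilon$ and $p\mathcal J\varepsilon$. The oscillations vanish, and we get

$$w\,\varepsilon\le4kB\,p\,\mathcal J\varepsilon\quad\text{almost everywhere.}$$

*Step 2: strong convergence.* We have $w\ge p\,e^{-MTB}$. So $\varepsilon\le4kBe^{MTB}\mathcal J\varepsilon$ on $\{p>0\}$. Fix $x^-$, sum over the last label, and apply Gronwall's lemma in $t_k$. This gives $\varepsilon=0$ almost everywhere on $\{p>0\}$. Therefore $\lambda_n\to\lambda_*$ in $\mathbb L_1(\{p>0\})$.

*Step 3: identification of the limit.* Write $\lambda_n=\Phi(z_n)$ and $\lambda_{f,k}=\Phi(z)$, where $z_n$ and $z$ are the sums in the definition of these intensities. Then $z_n\rightharpoonup z$. For bounded $v$ and $\tau>0$, monotonicity gives

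$$\int_{\{p>0\}}\big(\Phi(z_n)-\Phi(z-\tau v)\big)(z_n-z+\tau v)\ge0.$$

Let $n\to\infty$, divide by $\tau$, and let $\tau\to0$. We obtain $\int_{\{p>0\}}(\lambda_*-\Phi(z))v\ge0$ for all bounded $v$. So $\lambda_*=\lambda_{f,k}$ on $\{p>0\}$.

The set $\{p>0\}$ depends only on $x^-$. Hence (11) now gives $p_{n,k}\to p_{f,k}$ in $\mathbb L_1$, which completes the induction. Thus $Q=P_f$, and Theorem 2 is proved. $\square$

### 5.2 Additional File 2: proof of Proposition 1

Put $B=|a|+|\rho|$, which bounds (4), and put $\bar g=1-\eta$.

#### 5.2.1 The law $Q_\eta$ is outside the model

The first spike has rate $\mu$. Averaging (4) over $\varphi$ shows that the second has rate $a+\rho\bar g$ at lags below $A$. If $Q_\eta=P_f$, the baseline of $f$ is therefore $\nu$, and $e^{ch}=\bar g$ on $(0,A]$, almost everywhere. Then $p_{f,3}$ tends to $\mu(a+\rho\bar g)(a+\rho\bar g^2)$ as $t_3\to0$.

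On the other hand, let $\psi=\varphi_2-\varphi_1$ and integrate out $\varphi_3$. The limit of $q_3$ as $t_3\to0$ is

$$\mu\int\big(a+\rho\bar g+\rho\eta\cos\psi\big)\Big(a+\rho\bar g^2+\frac{\rho\eta^2}2\cos\psi\Big)d\psi=\mu(a+\rho\bar g)(a+\rho\bar g^2)+\frac{\mu\rho^2\eta^3}4 .$$

The two limits differ, so $Q_\eta\notin\mathcal H$.

#### 5.2.2 Fourier coefficients of the likelihood

Consider a whole trial with exactly $k$ spikes, with times $x$ and phases $\boldsymbol\varphi$. Its density is

$$F(x,\boldsymbol\varphi)=\prod_{i=1}^k\lambda(t_i,\varphi_i)\exp\Big(-\int_0^T\!\!\int\lambda(t,\varphi)\,d\varphi\,dt\Big).$$

Let $\hat F(x,\gamma)$, $\gamma\in\mathbb Z^k$, be its Fourier coefficients in $\boldsymbol\varphi$. The density of a whole trial under $Q_\eta$ is $q(x)=\hat F(x,0)$. Define

$$w_k=\sum_{\gamma\in\mathbb Z^k}\operatorname*{ess\,sup}_x|\hat F(x,\gamma)|,\qquad Z_\eta=\sum_{k\ge0}w_k\frac{T^k}{k!}\ge1.$$

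**Lemma 3.** *We have $w_k\le C^{k+1}$ uniformly in $\eta$, and $Z_\eta\to1$ as $\eta\to0$.*

*Proof.* The relative order of the $2k$ numbers $t_j$ and $t_j+A$ divides $\Delta_k$ into at most $4^k$ cells, up to a null set. On one cell, let $\|\cdot\|_*$ be the sum over $\gamma$ of the suprema in $x$ of the moduli of the Fourier coefficients. This norm is submultiplicative, and $\|G(\varphi_i-\varphi_j)\|_*=1$.

On a cell, $\lambda(t_i,\varphi_i)$ does not depend on $x$ and has norm at most $B$. The integral in the exponent equals $\sum_{l=0}^{2k}\tau_l(x)\kappa_l(\boldsymbol\varphi)$. Here the lengths $\tau_l\ge0$ add up to $T$, and the $\kappa_l$ are trigonometric polynomials of norm at most $B$. Summing over cells gives

$$w_k\le4^kB^ke^{(2k+1)TB}.$$

Since $\|G-1\|_*=2\eta$, each $\lambda(t_i,\varphi_i)$ and each $\kappa_l$ tends to $\mu$ in norm as $\eta\to0$. So $\|F-\mu^ke^{-\mu T}\|_*\to0$ on each cell, and $w_k\to\mu^ke^{-\mu T}$. Dominated convergence gives $Z_\eta\to1$. $\square$

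#### 5.2.3 The mixture

Let $\Omega=\sqrt K$, and draw $\omega$ uniformly from $[\Omega,2\Omega]$. Let $f_\omega\in\mathcal F_K$ have baseline $\nu$ and interaction function

$$h(s)=c^{-1}\log G(\omega[s]),\qquad0<s\le A.$$

Let $p_\omega$ be the density of a whole trial under $f_\omega$. Put $F_\omega(x)=F(x,\omega x)$, that is, take $\varphi_j=\omega t_j$.

With these phases, the intensity of $f_\omega$ differs from $\lambda(t,\omega t)$ by at most $|\rho|k\omega\delta$. The numbers $t_j$ and $t_j+A$ cut $(0,T)$ into at most $2k+1$ intervals, on each of which $\lambda(t,\varphi)$ does not depend on $t$. By periodicity, the integrals of $\lambda(t,\omega t)$ and of $\int\lambda(t,\varphi)d\varphi$ over such an interval differ by at most $2\pi B/\omega$. It follows that $|p_\omega-F_\omega|\le C^{k+1}K^{-1/2}$ on trials with $k$ spikes.

The volume of $\Delta_k$ is $T^k/k!$, and $\|F_\omega\|_1\le Z_\eta$. Replacing one trial at a time, we obtain

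$$\|p_\omega^{\otimes n}-F_\omega^{\otimes n}\|_1\le CnZ_\eta^{\,n}K^{-1/2}.\tag{12}$$

Now let $\mathbf x=(x^1,\dots,x^n)$ collect the times of all trials, and let $\boldsymbol\gamma=(\gamma^1,\dots,\gamma^n)$. Then

$$\mathbb E_\omega F_\omega^{\otimes n}(\mathbf x)-q^{\otimes n}(\mathbf x)=\sum_{\boldsymbol\gamma\ne0}\ \prod_{i=1}^n\hat F(x^i,\gamma^i)\ \mathbb E_\omega e^{i\omega\boldsymbol\gamma\cdot\mathbf x}.$$

The last factor has modulus at most
$$\min\Big(1,\frac2{\Omega|\boldsymbol\gamma\cdot\mathbf x|}\Big)\le\Big(\frac2{\Omega|\boldsymbol\gamma\cdot\mathbf x|}\Big)^{1/2}.$$

Bound each $|\hat F|$ by its essential supremum. Choose a time whose coefficient in $\boldsymbol\gamma$ is a nonzero integer, and integrate over it first. This integral is at most $4\sqrt{T/\Omega}$. If its trial has $k$ spikes, the other times of that trial range over a volume $T^{k-1}/(k-1)!$. Summing over the choice of this trial, the numbers of spikes and $\boldsymbol\gamma$ gives

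$$\|\mathbb E_\omega F_\omega^{\otimes n}-q^{\otimes n}\|_1\le4\sqrt{T/\Omega}\;nZ_\eta^{\,n-1}\sum_{k\ge1}w_k\frac{T^{k-1}}{(k-1)!}\le CnZ_\eta^{\,n}K^{-1/4}.$$

Together with (12), this proves Proposition 1. $\square$

### 5.3 Additional File 3: proof of Proposition 2

Write $u(x)=\Phi(\nu+x)$. For $z$ between $0$ and $\theta$, let

$$p(z)=\frac{u(z)-u(0)}{u(\theta)-u(0)}\in[0,1].$$

#### 5.3.1 Choice of the alternative

The next lemma is a local form of Nagumo's characterization [20].

**Lemma 4.** *If $\Phi$ is generic, there are $x\in\Gamma$ and $z$ between $0$ and $\theta$ such that*
$$u(x+z)\ne(1-p(z))\,u(x)+p(z)\,u(x+\theta).\tag{13}$$

*Proof.* Suppose that equality always holds. After a reflection, we may assume $\theta>0$. Put $d(x)=u(x+\theta)-u(x)$, so that $d(0)\ne0$ and

$$u(x+z)-u(x)=p(z)d(x),\qquad x\in\Gamma,\ z\in[0,\theta].$$

Integrating in $x$ over a short interval starting at $0$ shows that $p$ is continuously differentiable. Hence so is $u$, and $u'(x+z)=p'(z)d(x)$. In particular $u'=p'(0)d$. Since $u$ is not constant, $p'(0)\ne0$ and $u'(0)\ne0$.

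With $\zeta=p'/p'(0)$, we get $u'(x+z)=u'(x)\zeta(z)$. Thus $\zeta$ is continuous, $\zeta(0)=1$, and $\zeta(z+z')=\zeta(z)\zeta(z')$ whenever $z+z'\le\theta$. So $\zeta(z)=e^{cz}$ for some $c$, and $e^{-cx}u'(x)$ is constant on $\Gamma$. Then $\Phi$ is affine or exponential on $\mathcal I$, a contradiction. $\square$

Take $x$ and $z$ from Lemma 4, and set $p=p(z)$. Write $x=k_0y$, where the integer $k_0$ is large enough that $y\in U$ and $u(y)>0$. Let $Q=Q_{\theta,y,p}$.

Suppose that $Q=P_f$. The two conditional intensities then agree for almost every history of positive density. The first spike shows that the baseline of $f$ is $\nu$. The second shows that $u(h)=u(z)$ on $W_1$ and $u(h)=u(y)$ on $W_2$. By (H1), $h=z$ on $W_1$ and $h=y$ on $W_2$, almost everywhere.

Now take $t\in(3A/4,A)$. Consider the histories with $k_0$ spikes in $(0,t-3A/4)$, one spike in $(t-3A/4,t-A/2)$, and no other spike. They have positive density, because the intensity equals $\mu$ before time $A/2$. On these histories, the two intensities at time $t$ are the two sides of (13). This contradiction shows that $Q\notin\mathcal H$.

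#### 5.3.2 The mixture

Let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables of parameter $p$. On bin $b$, let $h$ equal $\theta\xi_b$ if $b\delta\in W_1$, let it equal $y$ if $b\delta\in W_2$, and let it vanish otherwise. Denote the resulting intensity by $\lambda_\xi$.

Let $\kappa$ be the Lipschitz constant of $\Phi$ on $\mathcal I$, and let $D=\kappa\max_{v\in U}|v|$. Both $\lambda_\xi$ and $\lambda_Q$ are at most $\mu$ plus $D$ times the number of past spikes. The number $N$ of spikes in a trial is therefore dominated by a linear birth process with immigration. In particular there is no explosion, and $\mathbb E_QN^3\le C$.

Let $\mathcal B$ be the set of positive lags within $\delta$ of $0$, $A/2$ or $3A/4$. Let $E$ be the event that no trial contains two spikes whose difference lies in $\mathcal B$. The compensation formula gives

$$Q^{\otimes n}(E^c)\le n\,\mathbb E_Q\int_0^T\lambda_Q(t)\sum_{t_j<t}\mathbf 1_{\mathcal B}(t-t_j)\,dt\le5n\delta\,\mathbb E_Q[N(\mu+DN)]\le Cn/K.\tag{14}$$

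Fix data in $E$ with positive likelihood under $Q^{\otimes n}$. Let $S_1$ be the total number of spikes, and let $S_2$ be the sum of the squared numbers of spikes in the trials. Write the likelihoods of the $n$ trials as $H_\xi e^{-\Lambda_\xi}$ and $H_Qe^{-\Lambda_Q}$. Here $H$ is the product of the intensities at the spikes, and $\Lambda$ is the total integrated intensity.

On $E$, at any time $t$, the lags of the past spikes of a trial lie in distinct bins. Comparison with (5) then shows that $|\mathbb E_\xi\lambda_\xi(t)-\lambda_Q(t)|$ is at most $2D$ times the number of these lags within $\delta$ of $A/2$ or $3A/4$. At the spikes this number is zero. Integrating over time gives

$$|\mathbb E_\xi\Lambda_\xi-\Lambda_Q|\le8D\delta S_1.\tag{15}$$

Harris's inequality [22] states that two functions of independent variables, both nondecreasing or both nonincreasing in each variable, have nonnegative covariance. The factors of $H_\xi$ are nonnegative and all monotone in $\xi$ in the same direction. Repeated application gives

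$$\mathbb E_\xi H_\xi\ge H_Q.\tag{16}$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $\xi$ weighted by $H_\xi/\mathbb E_\xi H_\xi$. The weight depends on at most $S_2$ coordinates. The weighted and unweighted laws can therefore be coupled so that all other coordinates agree. Changing one coordinate changes $\Lambda_\xi$ by at most $\kappa|\theta|\delta S_1$. Hence

$$|\tilde{\mathbb E}\Lambda_\xi-\mathbb E_\xi\Lambda_\xi|\le\kappa|\theta|\delta S_1S_2.\tag{17}$$

By Jensen's inequality and (15)–(17),

$$\mathbb E_\xi\big[H_\xi e^{-\Lambda_\xi}\big]\ge\mathbb E_\xi[H_\xi]\,e^{-\tilde{\mathbb E}\Lambda_\xi}\ge H_Qe^{-\Lambda_Q}\exp\big(-8D\delta S_1-\kappa|\theta|\delta S_1S_2\big).$$

The left-hand side is the density of $\bar P_n$. The total variation distance is the $Q^{\otimes n}$-mean of the positive part of one minus the likelihood ratio. Using $1-e^{-v}\le v$, we obtain

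$$\|\bar P_n-Q^{\otimes n}\|_{TV}\le Q^{\otimes n}(E^c)+8D\delta\,\mathbb E_QS_1+\kappa|\theta|\delta\,\mathbb E_Q[S_1S_2].$$

Finally, $\mathbb E_QS_1\le Cn$ and $\mathbb E_Q[S_1S_2]\le n^2\,\mathbb E_QN^3$. With (14) and $\delta=A/K$, this proves Proposition 2. $\square$
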